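# Sharp limits of composite quantile regression for massive datasets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The divide-and-conquer composite quantile regression estimator of Jiang, Hu, Yu and Qian fits $Q$ equally spaced quantile levels on each of $K$ blocks of size $n$ and averages the slopes. We determine how large $K$ can be. Let the covariates be bounded, centred, skewed and of fixed dimension, and let $K\to\infty$ at most polynomially in $n$. Consider the bounded continuous error densities that stay away from zero between their quartiles. The estimator has the full-sample normal limit for all of them if and only if
$$K=o\big(\min\{n,\;Q^6/n^3\}\big).$$
Thus no diverging $K$ is safe when $Q=O(\sqrt n)$, which disproves the original limit theorem as stated. Order $n^{2/3}$ levels are necessary and sufficient for the whole range $K=o(n)$. We also obtain the exact worst-case rate when the density has $L^1$ smoothness $\alpha\in[0,1)$. The bounds match without logarithmic factors.

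*Keywords:* Massive dataset; Divide and conquer; Composite quantile regression; Bias; Lower bound.

## 1. Introduction

When a sample of size $N$ does not fit in memory, the simplest remedy is to cut it into $K$ blocks of size $n$, fit each block and average. Averaging divides the variance by $K$ and leaves the bias unchanged. The bias of one block therefore decides how far the data can be split.

For a single quantile and a smooth density, this is well understood. Under a bounded density derivative, Volgushev et al. (2019) showed that $K=o(\sqrt N/\log N)$ is sufficient and $K=o(\sqrt N)$ is necessary. Chen et al. (2019) found the same obstruction and avoided it by using several rounds. Franguridi et al. (2021) computed the bias of order $1/n$. The formula involves the derivative of the density, and Chiang and Wu (2026) note, for panel data, that removing differentiability would need a different bias argument.

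Composite quantile regression (CQR) fits one slope to $Q$ levels at once (Koenker, 1984; Zou and Yuan, 2008). Its first-order theory needs only continuity of the density. Zhao et al. (2014) studied a divide-and-conquer version in high dimensions. Jiang et al. (2018) proposed a weighted average, called DC-CQR. Their Theorem 2.1 asserts that, for fixed $Q$ and a density that is positive and continuous at the fitted quantiles, DC-CQR has the full-sample limit whenever
$$K=o\big(n^{1/2}(\log\log n)^{-3/2}\big).\tag{1.1}$$
In this literature $Q$ is chosen for efficiency, and $Q=19$ is customary. We show that, without smoothness, $Q$ also controls the number of blocks. For bounded, centred and skewed covariates, our contributions are as follows.

(1) We replace (1.1) by the necessary and sufficient condition $K=o(\min\{n,Q^6/n^3\})$, for bounded continuous densities that stay away from zero between their quartiles. Whenever a diverging, polynomially bounded $K$ violates it, one fixed density of this kind defeats the estimator.

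(2) With order $n^{2/3}$ levels, the condition becomes $K=o(\sqrt N)$. This reaches the necessary condition of Volgushev et al. (2019), with no logarithmic loss and no derivative of the density.

(3) For densities with $L^1$ smoothness $\alpha\in[0,1)$, we determine the exact order of the worst-case error that averaging cannot remove, for every $Q$. For $\alpha=1$ we do so except when $Q$ is near $\sqrt n$.

Two starting points are classical. CQR minimizes a rank dispersion in the sense of Jaeckel (1972), whose scores approach Wilcoxon's as $Q$ grows. Quantile estimators are also sensitive to the local shape of the error law (Knight, 1998). The main new step is a bias expansion that needs no smoothness (Lemma A.1).

Section 2 gives the condition for asymptotic normality. Section 3 gives the worst-case rate and describes the example. Section 4 concludes, and the Appendix contains the proofs.

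## 2. Composite quantile regression

### *2.1. Standard CQR method*

Consider the model
$$y_i=x_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,N,$$
where $x_i\in\mathbb R^p$, $p$ is fixed, and the errors are i.i.d. with distribution function $F$ and density $f$. Let $\tau_q=q/(Q+1)$ and $\rho_\tau(r)=r\{\tau-I(r<0)\}$. The CQR estimator minimizes
$$\sum_{q=1}^Q\sum_i\rho_{\tau_q}(y_i-b_q-x_i^\top\beta)\tag{2.1}$$
over $(b_1,\dots,b_Q,\beta)$. Any fixed measurable rule may choose among minimizers. For fixed $Q$, the asymptotic covariance is $R_Q\Sigma^{-1}$, where $\Sigma=Exx^\top$ and
$$R_Q=\frac{\sum_{q,q'}\min(\tau_q,\tau_{q'})\{1-\max(\tau_q,\tau_{q'})\}}{\{\sum_qf(F^{-1}(\tau_q))\}^2}.$$

### *2.2. DC-CQR method*

Let $N=Kn$. If block $k$ has design matrix $X_k$ and CQR slope $\hat\beta_k$, the estimator of Jiang et al. (2018) is
$$\hat\beta^{DC}=\Big(\sum_{k=1}^KX_k^\top X_k\Big)^{-1}\sum_{k=1}^KX_k^\top X_k\hat\beta_k .$$
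Throughout, $n\to\infty$, the sequence $Q=Q_n\ge1$ is arbitrary, and $K=K_n$ is at most a fixed power of $n$.

### *2.3. Asymptotic normality of the combined estimator*

We use the following conditions, where $M\ge5$ is any fixed number.

**C1.** The $x_i$ are i.i.d. and independent of the errors, $Ex=0$, $|x|\le1$, and $\Sigma$ is positive definite.

**C2.** $f\le M$ everywhere, and $f\ge1/M$ on $[F^{-1}(1/4),F^{-1}(3/4)]$.

**C3.** The skewness vector $\kappa=E(x\,x^\top\Sigma^{-1}x)$ is nonzero.

**Theorem 2.1.** Assume C1 and $K\to\infty$.

(i) If
$$K=o\big(\min\{n,\;Q^6/n^3\}\big),\tag{2.2}$$
then for every continuous density satisfying C2,
$$\sqrt{N/R_Q}\,(\hat\beta^{DC}-\beta_0)\xrightarrow{L}\mathcal N(0,\Sigma^{-1}).\tag{2.3}$$

(ii) If C3 holds and (2.2) fails, then (2.3) fails for some continuous density satisfying C2. This density does not depend on $n$, is supported on $[0,1]$, and is positive on $(0,1)$.

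**Remark 2.1.** For fixed $Q$, part (ii) contradicts Theorem 2.1 of Jiang et al. (2018) for every diverging $K$ in the range (1.1). Reading that theorem as a statement about deterministic designs does not help, since conditioning would then give (2.3). The gap in its proof is the remainder rate taken from Bahadur (1966), which needs more than continuity of $f$. Under C1 and C3, the whole range (1.1) is valid for all continuous densities satisfying C2 exactly when $Q\gtrsim n^{7/12}(\log\log n)^{-1/4}$.

**Remark 2.2.** C3 holds for a centred binary covariate with unequal class probabilities. Some asymmetry is needed. If $x$ and $-x$ have the same law and ties are resolved symmetrically, each block estimator is symmetric about $\beta_0$.

## 3. Worst-case rate of DC-CQR

### *3.1. Upper and lower bounds*

For $0\le\alpha\le1$, let $\mathcal F_\alpha$ be the class of densities that satisfy C2 and
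$$\int|f(y+t)-f(y)|\,dy\le M|t|^\alpha\quad\text{for all }t.$$
This is no restriction when $\alpha=0$. When $\alpha=1$ it means bounded variation, and it holds for every unimodal density bounded by $M/2$. Define
$$r_n=\frac1n+\min\Big\{\frac1{\sqrt n},\ \frac1{Q\,n^{\alpha/2}},\ \frac n{Q^3}\Big\}.$$

**Theorem 3.1.** Assume C1. Uniformly over $f\in\mathcal F_\alpha$,
$$|\hat\beta^{DC}-\beta_0|=O_p(N^{-1/2}+r_n).$$

**Theorem 3.2.** Assume C1 and C3. If $\alpha=1$, assume also that $Q=o(\sqrt n)$ or that $Q\ge n^{1/2+c_0}$ for some $c_0>0$. There are $c>0$ and $f_n\in\mathcal F_\alpha$ such that, along every subsequence with $\sqrt N r_n\to\infty$,
$$P_{f_n}\big(|\hat\beta^{DC}-\beta_0|\ge c\,r_n\big)\to1 .$$

**Remark 3.1.** Under the conditions of Theorem 3.2, DC-CQR is root-$N$ consistent uniformly over $\mathcal F_\alpha$ if and only if
$$K=O\Big(\min\big\{n,\ \max(1,\ Q^2n^{\alpha-1},\ Q^6n^{-3})\big\}\Big).$$
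For densities of bounded variation and $Q=o(\sqrt n)$, the limit is of order $Q^2$ blocks, however large each block is.

### *3.2. The example*

We start from the density $f_*(y)=12y(1-y)^2$ on $[0,1]$. Near selected quantiles, we add to its distribution function a small parabola of width of order $n^{-1/2}$. All the parabolas bend the same way, so their biases add.

The term $n/Q^3$ has an informal explanation. On the probability scale, the sample quantile at level $\tau$ fluctuates by about $\sqrt{\tau/n}$. It stays on its own parabola only if this is at most the spacing $1/Q$. When $Q>\sqrt n$, this leaves a fraction $n/Q^2$ of the levels, all in the tails, and each can be misled by a probability mass $1/Q$. Theorem 3.1 shows that no admissible density is worse in order.

## 4. Conclusion

For rough error densities, the number of quantile levels determines how far CQR can be distributed. Under our conditions, the admissible number of blocks starts to grow at $Q\asymp n^{1/2}$, grows like $Q^6/n^3$, and stops growing at $Q\asymp n^{2/3}$.

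The lower bounds concern DC-CQR, and not all distributed algorithms. They do not preclude a small $Q$ when the density has a bounded derivative. For $\alpha=1$, we have not proved a matching lower bound when $\sqrt n\lesssim Q\le n^{1/2+o(1)}$.

## Appendix

Put $m=Q+1$, $\delta=n^{-1/2}$, $\ell=\log n$, $\langle v\rangle=1+|v|$, and
$$\eta=\delta+\sqrt{\delta/m},\qquad \theta=\min\{1,\ n^{(1-\alpha)/2}/m,\ n^{3/2}/m^3\}.$$
Then $\sqrt n\,r_n\asymp\delta+\theta$. Constants $c,C$ depend only on $M$, the law of $x$ and the order of any moment taken. We write $\|\cdot\|_r$ for the $L^r(P)$ norm. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-r})$ for every $r$. Such failures are ignored in expectations of variables with polynomially bounded moments. Unless stated otherwise, $n$ is large and $|v|\le2\ell$.

Consider one block. Let $\hat v=\sqrt n(\hat\beta_1-\beta_0)$ and $\hat\Sigma=X_1^\top X_1/n$. Let $e_i=e_i(v)=\varepsilon_i-\delta x_i^\top v$, with ranks $\pi_i(v)$ and distribution function $F_v$. The density of $F_v$ is at most $M$, and the $U_i=F_v(e_i)$ are i.i.d. uniform.

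Minimizing (2.1) over the intercepts and dividing by $m$ gives $\sum_ra_re_{(r)}$, where $a_r=n\int_{(r-1)/n}^{r/n}\varphi$ and
$$\varphi(u)=\frac1m\sum_q\{\tau_q-I(u<\tau_q)\}=u-\frac12+\frac{s(mu)}m,\qquad s(t)=\tfrac12-t+\lfloor t\rfloor .$$
Hence
$$a_r=\frac{r-1/2}n-\frac12+\frac{s_r}m,\qquad s_r=\int_0^1s\Big(\frac{m(r-u)}n\Big)du,\tag{A.1}$$
and
$$d_k:=a_{k+1}-a_k=\frac1m\sum_q(1-|k-n\tau_q|)_+ .$$
We have $\sum_r a_r=0$ and $\sum_k d_k\le1$. At least $m/6$ levels lie in $[1/3,2/3]$. Also $|\varphi|\ge1/30$ outside $(0.3,0.7)$, so $\sigma^2:=n^{-1}\sum_r a_r^2\asymp1$.

Let $A_k(v)$ index the $k$ smallest residuals, with ties broken by index. Summation by parts shows that $\hat v$ minimizes $\Phi_1(v)=\Lambda(v)-\xi^\top v$, where
$$\xi=\delta\sum_ia_{\pi_i(0)}x_i,\qquad\Lambda=\sum_{k=1}^{n-1}d_k\Lambda_k,\qquad\Lambda_k(v)=\sum_{i\in A_k(0)}e_i(v)-\min_{|A|=k}\sum_{i\in A}e_i(v).$$
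Each $\Lambda_k$ is convex, nonnegative and zero at $0$. For fixed $v$, almost surely,
$$\nabla\Lambda_k(v)=\delta\Big(\sum_{A_k(v)}x_i-\sum_{A_k(0)}x_i\Big),\qquad\nabla\Lambda(v)=\delta\sum_i\{a_{\pi_i(0)}-a_{\pi_i(v)}\}x_i.\tag{A.2}$$
The quantity to be estimated is the normalized bias
$$\mu_n=\mu_n(f)=E\{\hat\Sigma\hat v\,I(|\hat v|\le\ell)\}.$$

We use the following case of Fang and Koike (2023, Theorem 4.1). Let $Z_1,\dots,Z_n\in\mathbb R^p$ be independent, centred and bounded by $b$, and let $S=n^{-1/2}\sum Z_i$ have identity covariance. For each $r\ge2$, there is a coupling with a standard normal vector $Z$ such that $\|S-Z\|_r\le C_{r,p}b^2n^{-1/2}$.

**Lemma A.1.** Assume C1 and C2.

(a) W.o.p., $|\hat v|\le\min\{\ell,C\langle\xi\rangle\}$.

(b) Let $\Lambda^\circ$ be a nonrandom even $C^2$ function with $\Lambda^\circ(0)=0$. Suppose that, for $|v|\le2\ell$, its Hessian has eigenvalues in $[c,C]$ and $\|\nabla\Lambda(v)-\nabla\Lambda^\circ(v)\|_2\le\zeta\langle v\rangle^2$. With $T=E\nabla\Lambda-\nabla\Lambda^\circ$,
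$$|\mu_n|\le C\Big\{\sup_{|v|\le 2\ell}|T(v)|\langle v\rangle^{-2}+\eta+\zeta^{3/2}\Big\}.$$

(c) If in addition $\Lambda^\circ(v)=h\,v^\top\Sigma v/2$, then
$$\mu_n=-h^{-1}ET(V)+O(\eta+\zeta^{3/2}),\qquad V\sim\mathcal N(0,\sigma^2h^{-2}\Sigma^{-1}).$$

**Proof.** *Step 1: growth and locality.* Relabel the data so that $\varepsilon_1<\dots<\varepsilon_n$. The $x_i$ remain i.i.d. and independent of $\varepsilon$. Put $\bar\Lambda=E(\Lambda\mid\varepsilon)$. Let $\mathcal E$ be the event that:

- $|F(\varepsilon_k)-k/n|\le0.01$ for all $k$;
- every interval of length $t\ge n^{-3/4}$ contains at most $Cnt$ errors, and at least $cnt$ if it lies between the quartiles.

By Chernoff bounds, $\mathcal E$ holds w.o.p.

Swapping disjoint pairs gives $\Lambda_k\ge\sum_j(e_{k+1-j}-e_{k+j})_+$. By C1, $E\{(x_1-x_2)^\top v\}_+\ge c_1|v|$. On $\mathcal E$, for $0.3n\le k\le0.7n$ and $|v|\ge1$, at least $c\sqrt n|v|$ values of $j$ satisfy $\varepsilon_{k+j}-\varepsilon_{k+1-j}\le c_1\delta|v|/2$. Each such term has conditional mean at least $c_1\delta|v|/2$. These $k$ carry total weight at least $1/6$. Hence, using convexity for the second bound,
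$$\bar\Lambda(v)\ge c|v|^2,\qquad|\nabla\bar\Lambda(v)|\ge c|v|\qquad\text{on }\mathcal E,\ \ 1\le|v|\le2\ell.\tag{A.3}$$

Let $n_k(v)=\#\{i:|e_i-e_{(k)}|\le2\delta\eta\}$. Since $|e_{(k)}-\varepsilon_k|\le\delta|v|$, both $\nabla\Lambda_k(v)$ and $n_k(v)$ depend only on those $x_i$ with $|\varepsilon_i-\varepsilon_k|\le2\delta\langle v\rangle$. On $\mathcal E$, these indices satisfy $|i-k|\le J:=C\sqrt n\langle v\rangle$.

Changing one $x_i$ alters $A_k(v)$ by at most one swap. It therefore alters $\nabla\Lambda(v)$ by at most $t_i=C\delta\sum_{|k-i|\le J}d_k$. By (A.1), $\max t_i\le C\delta(J/n+1/m)$, and $\sum t_i\le C\delta J$. Thus $\sum t_i^2\le C\eta^2\langle v\rangle^2$. McDiarmid's inequality, given $\varepsilon$, yields for every $r$
$$\|\{\nabla\Lambda(v)-\nabla\bar\Lambda(v)\}I_{\mathcal E}\|_r\le C\eta\langle v\rangle.\tag{A.4}$$
The same bound holds for $\Lambda^-=\sum_{k\le n/2}d_k\Lambda_k$ and for $\Lambda^+=\Lambda-\Lambda^-$.

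Integrate (A.4) along rays and take a union bound over a net of mesh $1/n$. Since $\Lambda$ is $\sqrt n$-Lipschitz and $\eta\le2n^{-1/4}$, we get $\sup_{|v|\le\ell}|\Lambda-\bar\Lambda|\le1$ w.o.p. By (A.3), $\Phi_1$ is then positive for $C\langle\xi\rangle\le|v|\le\ell$. Hoeffding's inequality gives $C\langle\xi\rangle<\ell$ w.o.p., and convexity proves (a).

*Step 2: replacing $\xi$ by an independent Gaussian.* Write $\xi=\xi_1+\xi_2+\xi_3$ according to $i\le n/4$, $n/4<i\le3n/4$ and $i>3n/4$. Each part has covariance comparable to the identity. Couple each part with a Gaussian $G_j$ of the same covariance so that $\|\xi_j-G_j\|_{2p}\le C\delta$. Do this independently across the three groups and of $\varepsilon$. Then $G=\sum_j G_j$ is $\mathcal N(0,\sigma^2\Sigma)$.

Let $\bar v$ minimize $\Phi_0(v)=\bar\Lambda(v)-G^\top v$ over $|v|\le\ell$. We claim that
$$E\big|\hat vI(|\hat v|\le\ell)-\bar v\big|\le C\eta.\tag{A.5}$$

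Put $O(v)=\delta\sum_kd_kn_k(v)$ and split it as $O^-+O^+$ in the same way as $\Lambda$. If $|v'-v|\le\eta$, only indices counted by $n_k(v)$ can enter or leave $A_k$. So every subgradient of $\Lambda$ at $v'$ is within $O(v)$ of $\nabla\Lambda(v)$. Taking conditional means of directional derivatives gives the same statement for $\bar\Lambda$, with $E\{O(v)\mid\varepsilon\}$ in place of $O(v)$.

The difference $U_{(k+j)}-U_{(k)}$ has the law of $U_{(j)}$. Hence the count in $n_k(v)$ on either side of $e_{(k)}$ is stochastically at most $\mathrm{Bin}(n,2M\delta\eta)$. It follows that $\|O(v)\|_{2p}\le C\eta$. Define
$$B^\pm(v)=D^\pm+|\nabla\Lambda^\pm(v)-E\{\nabla\Lambda^\pm(v)\mid\varepsilon\}|+O^\pm(v)+E\{O^\pm(v)\mid\varepsilon\},$$
where $D^-=|\xi_1-G_1|+|\xi_2-G_2|$ and $D^+=|\xi_3-G_3|$. Then $\|B^\pm(v)I_{\mathcal E}\|_{2p}\le C\eta\langle v\rangle$.

W.o.p., both $\Phi_0$ and $\Phi_1$ are positive on $|v|=\ell$. On this event, let $\mathcal Z$ be the set of all minimizers of $t\Phi_1+(1-t)\Phi_0$, $0\le t\le1$. The graph of these minimizers is compact and has nonempty convex fibres over $[0,1]$, so $\mathcal Z$ is connected. It meets every hyperplane that separates $\hat v$ from $\bar v$. Its $\eta$-neighbourhood therefore has volume at least $c\eta^{p-1}|\hat v-\bar v|$.

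At almost every $v$ in this neighbourhood, the first-order condition at a nearby point of $\mathcal Z$ gives $|G-\nabla\bar\Lambda(v)|\le B^-(v)+B^+(v)$. Thus, w.o.p.,
$$|\hat v-\bar v|\le C\eta^{1-p}\sum_\pm\int_{|v|\le2\ell}I\{|G-\nabla\bar\Lambda(v)|\le2B^\pm(v)\}\,dv.\tag{A.6}$$

By locality, $G_3$ is independent of $(\varepsilon,G_1,G_2,B^-(v)I_{\mathcal E})$. Integrating over $G_3$,
$$\begin{aligned}P\{\mathcal E,\ |G-\nabla\bar\Lambda(v)|\le2B^-\}&\le CE\Big[I_{\mathcal E}(B^-)^pe^{-c(|\nabla\bar\Lambda(v)|-|G_1+G_2|-2B^-)_+^2}\Big]\\&\le C\eta^p\langle v\rangle^p\big(e^{-c|v|^2}+\eta^p\big).\end{aligned}$$
The last step uses Cauchy–Schwarz, (A.3), and $P(\mathcal E,B^->c|v|)\le C\eta^{2p}$ for $|v|\ge1$. For $B^+$, integrate over $G_1$ instead. The bound integrates to $O(\eta^p)$ over $|v|\le2\ell$, so (A.6) proves (A.5).

Since $\|\hat\Sigma-\Sigma\|_2\le C\delta$, part (a) now gives $\mu_n=\Sigma E\bar v+O(\eta)$.

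*Step 3: integration by parts.* Let $v^\circ$ minimize $\Lambda^\circ(v)-G^\top v$ over $|v|\le\ell$, and put $S=\bar\Lambda-\Lambda^\circ$. As a function of $G$, $-\Phi_0(\bar v)$ is Lipschitz with gradient $\bar v$. Gaussian integration by parts gives $\sigma^2\Sigma E\bar v=-E\{G\Phi_0(\bar v)\}$. Moreover,
$$\Phi_0(\bar v)=\{\Lambda^\circ(v^\circ)-G^\top v^\circ\}+S(v^\circ)-\Delta,\qquad\Delta=\Phi_0(v^\circ)-\Phi_0(\bar v)\ge0 .$$
The term in braces is even in $G$. Therefore
$$\mu_n=-\sigma^{-2}E\{GS(v^\circ)\}+\sigma^{-2}E(G\Delta)+O(\eta).\tag{A.7}$$

To bound $\Delta$, fix $G$ with $|G|\le c\ell$ and work on $\mathcal E$. Both minimizers are then interior and of norm at most $C\langle G\rangle$. Convexity gives $\Delta\le|\nabla S(v^\circ)|\,|\bar v-v^\circ|$.

Suppose $|\bar v-v^\circ|\ge t$, and let $w$ be the unit vector from $v^\circ$ towards $\bar v$. Take $v$ within $c_2t$ of $v^\circ+tw/2$, with $c_2$ small. The unit vector $w'$ from $v$ towards $\bar v$ satisfies $|w'-w|\le4c_2$. Convexity gives $w'^\top\nabla\Phi_0(v)\le0$, while the Hessian bounds give $w'^\top\{\nabla\Lambda^\circ(v)-G\}\ge ct$. Hence $|\nabla S(v)|\ge ct$.

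So the average of $|\nabla S|$ over the ball of radius $t$ about $v^\circ$ is at least $ct$. As $S$ is independent of $G$, Markov's inequality gives
$$P(\mathcal E,\ |\bar v-v^\circ|\ge t\mid G)\le C\zeta\langle G\rangle^2/t,\qquad 0<t\le C\langle G\rangle .$$
Thus $E(|\bar v-v^\circ|^2I_{\mathcal E}\mid G)\le C\zeta\langle G\rangle^3$. By Cauchy–Schwarz, $E(|G|\Delta)\le C(\zeta^{3/2}+\delta)$.

Finally, $ES(v)=\int_0^1v^\top T(tv)\,dt$, so (A.7) gives (b). In case (c), $v^\circ=(h\Sigma)^{-1}G$ w.o.p., and integrating by parts once more in (A.7) gives the formula. ∎

**Lemma A.2.** Assume C1 and C2. Let $\omega=\sup_{|t|\le\delta}\int|f(y+t)-f(y)|dy$ and
$$\Lambda^W(v)=\tfrac{n-1}4E\{|e_1(v)-e_2(v)|-|\varepsilon_1-\varepsilon_2|\},$$
in the original i.i.d. labelling. Then $\Lambda^W$ is even, its Hessian has eigenvalues in $[c,C]$, and
$$\|\nabla\Lambda(v)-\nabla\Lambda^W(v)\|_2\le C\langle v\rangle(\delta+1/m+\sqrt n\,\omega/m).\tag{A.8}$$
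If $m\ge\sqrt n$, then also
$$\|\nabla\Lambda(v)-\nabla\Lambda^W(v)\|_2\le C\langle v\rangle\Big(\delta+\frac n{m^2}\Big),\qquad|E\nabla\Lambda(v)-\nabla\Lambda^W(v)|\le C\Big(\delta+\frac{n^{3/2}}{m^3}\Big).\tag{A.9}$$

**Proof.** The density $f_2(t)=\int f(y)f(y+t)dy$ of $\varepsilon_1-\varepsilon_2$ is even and continuous. It is at most $M$, and at least $c$ for $|t|\le c$. The first two claims follow, since
$$\nabla^2\Lambda^W(v)=\tfrac{n-1}{2n}E\{(x_1-x_2)(x_1-x_2)^\top f_2(\delta(x_1-x_2)^\top v)\}.$$

Let $\chi(u)=E(x_1\mid U_1=u)$. By (A.1) and (A.2),
$$\nabla\Lambda(v)=W+\frac\delta m\sum_is_{\pi_i(0)}x_i-\frac\delta m\sum_is_{\pi_i(v)}\{x_i-\chi(U_i)\}-\frac{\sqrt n}mZ,\tag{A.10}$$
where
$$W=\frac\delta n\sum_{i<j}(x_i-x_j)\{I(\varepsilon_j<\varepsilon_i)-I(e_j<e_i)\},\qquad Z=\frac1n\sum_is_{\pi_i(v)}\chi(U_i).$$
The U-statistic $W$ has mean $\nabla\Lambda^W(v)$. Given either argument, its bounded kernel is nonzero with probability at most $C\delta|v|$. Hence $\|W-EW\|_2\le C\delta\langle v\rangle$.

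The two middle sums in (A.10) have independent centred terms, given $\varepsilon$ and given $U$ respectively. Each contributes mean zero and norm at most $1/m$. Since $Ex=0$,
$$E|\chi(U_1)|=\int\big|E[x\{f(y+\delta x^\top v)-f(y)\}]\big|\,dy\le\langle v\rangle\omega.$$
Thus $\|Z\|_2\le\langle v\rangle\omega+\delta$, which proves (A.8).

For (A.9), we first show that for integers $k$ and $\nu\ge1$,
$$\int_0^1|Es_{k+\mathrm{Bin}(\nu-1,u)}|\,du\le C\Big(\frac{n^2}{m^2\nu}+\frac1{\sqrt\nu}\Big).\tag{A.11}$$
Put $z_j=|\sin(\pi jm/n)|$. The Fourier series of $s$ gives
$$s_r=\sum_{j\ne0}\gamma_je^{2\pi \mathrm ijmr/n},\qquad|\gamma_j|=\frac{nz_j}{2\pi^2j^2m}.$$
At frequency $2\pi jm/n$, the binomial characteristic function has modulus at most $\exp\{-2(\nu-1)u(1-u)z_j^2\}$. Its integral over $u$ is at most $C/(1+\nu z_j^2)$. For $|j|\le n/(2m)$, use $z_j\ge2|j|m/n$. For the other $j$, use $z_j/(1+\nu z_j^2)\le\nu^{-1/2}$. Summing proves (A.11).

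Given $U_1=u$, the rank $\pi_1$ is $1+\mathrm{Bin}(n-1,u)$. So $|EZ|\le C(n/m^2+\delta)$.

Next condition on $U_1=u<U_2=u'$, and on the number $\nu-1\sim\mathrm{Bin}(n-2,1-u)$ of other $U_i$ above $u$. Then $\pi_1$ is fixed and
$$\pi_2=\pi_1+1+\mathrm{Bin}\big(\nu-1,(u'-u)/(1-u)\big).$$
Integrate over $u'$ by (A.11), and use $(1-u)E\nu^{-1}\le1/(n-1)$. This gives $E|Z|^2\le C(n/m^2+\delta)$. Substituting both bounds in (A.10) proves (A.9). ∎

We shall twice pass from a net to the minimizer. Let $H$ be a matrix of bounded norm, and suppose that $|\nabla\Lambda(v)-Hv|\le t$ on a $t$-net of a ball containing the $3t$-neighbourhood of $\hat v$. Then
$$|\xi-H\hat v|\le Ct.\tag{A.12}$$
Indeed, let $w$ be the direction of $\xi-H\hat v$, and take a net point $v$ within $t$ of $\hat v+2tw$. Since $\xi\in\partial\Lambda(\hat v)$, monotonicity gives $t|\xi-H\hat v|\le\{\nabla\Lambda(v)-H\hat v\}^\top(v-\hat v)\le Ct^2$.

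The next lemma is a second-order calculation of a classical kind; compare Bickel and van Zwet (1978) for two-sample rank procedures.

**Lemma A.3.** Assume C1 and $m\ge n^{1/2+c_0}$ for some $c_0>0$. Then $\sqrt n\,\mu_n(f_*)\to\frac{35}{1584}\kappa$.

**Proof.** Write $f=f_*$, $h=\int f^2$ and
$$H_n=\frac1n\sum_i\{(x_ix_i^\top+\Sigma)f(\varepsilon_i)-2h\Sigma\}.$$
W.o.p., $H_n=O(\delta\ell)$. Since $\omega\le C\delta$, Hoeffding's inequality makes the last three terms of (A.10) $O(\ell/m)$ w.o.p.

Apply Hoeffding's decomposition to $W$. Since $f$ is Lipschitz, $f_2(0)-f_2(t)=\frac12\int\{f(y+t)-f(y)\}^2dy=O(t^2)$. Thus $EW=h\Sigma v+O(\delta^2\ell^3)$. Given observation $i$, the kernel has mean $\delta f(\varepsilon_i)(x_ix_i^\top+\Sigma)v+O(\delta^2\ell^2)$. So the linear part is $H_nv+O(\delta^2\ell^3)$ w.o.p.

The degenerate kernel is bounded and has conditional second moment $O(\delta\ell)$. Burkholder's inequality in $j$, followed by Rosenthal's in $i$, bounds every $L^r$ norm of the degenerate part by $C\delta(\delta\ell)^{1/2}$.

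Hence, for some $c'>0$, $\nabla\Lambda(v)=(h\Sigma+H_n)v+O(\delta n^{-c'})$ w.o.p., simultaneously on a net of mesh $\delta n^{-c'}$. By (A.12), w.o.p.,
$$\hat\Sigma\hat v=h^{-1}\xi+h^{-1}(\hat\Sigma-\Sigma)\Sigma^{-1}\xi-h^{-2}H_n\Sigma^{-1}\xi+o(\delta).$$
Take expectations, first given $\varepsilon$. The first two terms have mean zero, the second because $\sum_r a_r=0$. The third has mean
$$-\delta h^{-2}\kappa\,E\{a_{\pi_1(0)}f(\varepsilon_1)\}=-\delta h^{-2}\kappa\int f^2(F-\tfrac12)+o(\delta).$$
For $f_*$, $h=48/35$ and the integral equals $-16/385$. ∎

**Lemma A.4.** Assume C1, C3 and $\theta/\delta\to\infty$. There is $\epsilon_0>0$ with the following property. Fix $\epsilon\in(0,\epsilon_0]$ and a Lipschitz density $f^\circ$ with $|f^\circ-f_*|\le f_*/20$. For all large $n$, there is a Lipschitz density $f=f^\circ+\Psi'$ such that
$$|\mu_n(f)|\ge c\epsilon\theta,\qquad|\Psi'|\le C\epsilon f_*,\qquad\int|\Psi'|\le C\epsilon m\theta\delta,\qquad\int|\Psi''|\le C\epsilon m\theta .$$
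Moreover, $\Psi(y)=0$ unless $y\asymp\min(1,\sqrt n/m)$. The constants, including $\epsilon_0$, depend only on the law of $x$.

**Proof.** *Step 1: construction.* The hypothesis implies $m=o(n^{2/3})$ and $\theta\ge1/m$. We choose a large $A$, then a small $\gamma$, then a small $\epsilon_0$. Within this proof, $c$ and $C$ do not depend on these choices or on $f^\circ$. The constant $C^\circ$ may depend on $f^\circ$. Put
$$g=\min(1,\gamma\sqrt n/m),\qquad\lambda=\epsilon\gamma^3\theta\le\epsilon g^3,\qquad\mathcal Q=\{q:g^2/3\le\tau_q\le2g^2/3\}.$$
Then $ng^4\to\infty$ and $|\mathcal Q|\asymp mg^2$.

Let $b_q=(F^\circ)^{-1}(\tau_q)$. Wherever $g^2/5\le F^\circ(y)\le4g^2/5$, we have $y\asymp g$ and $f^\circ(y)\asymp g$. Since $mg\le\gamma\sqrt n$, a small $\gamma$ puts each $b_q$ with $q\in\mathcal Q$ at distance at least $4A\delta$ from every other $b_{q'}$.

Fix a smooth $\psi$ supported in $[-2,2]$ with $\psi(z)=z^2/2$ on $[-1,1]$. Define
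$$\Psi(y)=\frac{\lambda\delta}{g^2}\sum_{q\in\mathcal Q}\psi\Big(\frac{y-b_q}{A\delta}\Big).$$
The summands do not overlap, and the stated properties of $\Psi$ follow. For small $\epsilon_0$, $f$ is a density with $|f-f_*|\le f_*/10$. Every such density satisfies C2 with $M=5$.

*Step 2: the mean gradient.* We have $\pi_1\le k$ exactly when $U_1$ lies below the $k$th smallest of the other $U_i$. That order statistic is $\mathrm{Beta}(k,n-k)$. Let $B_q$ be the mixture of these laws with weights $(1-|k-n\tau_q|)_+$. It has mean $\tau_q$ and variance at most $2\tau_q/n$. With $Y_q(v)=F_v^{-1}(B_q)$ independent of $x$, (A.2) gives
$$E\nabla\Lambda(v)=\frac{\sqrt n}m\sum_qE\{xF(Y_q(v)+\delta x^\top v)\}.$$
Now $F=F^\circ+\Psi$ and $|Y_q(v)-Y_q(0)|\le\delta|v|$. Expanding $F^\circ$,
$$E\nabla\Lambda(v)=h\Sigma v+T_1(v)+O(C^\circ\delta|v|^2),\tag{A.13}$$
where $h=m^{-1}\sum_qEf^\circ(Y_q(0))\asymp1$ and
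$$T_1(v)=\frac1m\sum_qEH_v(Y_q(v)),\qquad H_v(y)=\sqrt n\,E\{x\Psi(y+\delta x^\top v)\}.$$
The function $H_v$ is bounded by $C\lambda|v|/(Ag^2)$ and has Lipschitz constant at most $C\lambda\sqrt n/(Ag^2)$. For $q\in\mathcal Q$, $|y-b_q|\le A\delta/2$ and $|v|\le A/2$, it equals
$$H_v(y)=\frac\lambda{A^2g^2}\Big\{\sqrt n(y-b_q)\Sigma v+\tfrac12E\,x(x^\top v)^2\Big\}.\tag{A.14}$$

Put $Y_q^\circ=(F^\circ)^{-1}(B_q)$. For large $n$,
$$\sup|F_v-F^\circ|\le\sup|\Psi|+C^\circ\delta^2\ell^2\le C\epsilon g\delta .$$
So $H_v(Y_q(v))$ and $H_v(Y_q^\circ)$ both vanish unless $g^2/4\le B_q\le3g^2/4$. In that case $|Y_q(v)-Y_q^\circ|\le C\epsilon\delta$.

If $\tau_q>g^2$, that case has probability at most $C/(ng^2)=o(g^2)$, by Chebyshev's inequality. At most $mg^2$ levels have $\tau_q\le g^2$. Consequently
$$|T_1(v)|\le C\lambda|v|,\tag{A.15}$$
and replacing $Y_q(v)$ by $Y_q^\circ$ changes $T_1(v)$ by at most $C\lambda\epsilon/A$.

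Now let $\tau_q\le g^2$ and $|v|\le A/2$. Outside an event of probability at most $C/A^2$, we have $|B_q-\tau_q|\le cAg\delta$. Then $H_v(Y_q^\circ)$ is given by (A.14) if $q\in\mathcal Q$, and is zero otherwise. Neither this event nor $Y_q^\circ$ depends on $v$. Thus, for a scalar $h'$ not depending on $v$,
$$T_1(v)=h'\Sigma v+\frac{\lambda|\mathcal Q|}{2A^2mg^2}E\,x(x^\top v)^2+O\big(\lambda\langle v\rangle\{A^{-3}+\epsilon/A+o(1)\}\big).$$

Average over the Gaussian $V$ of Lemma A.1(c). The linear term cancels by symmetry. By (A.15), the region $A/2<|V|\le2\ell$ contributes $O(\lambda e^{-cA^2})$, and larger $V$ are negligible. Also $E\,x(x^\top V)^2=\sigma^2h^{-2}\kappa\ne0$. For $A$ large and $\epsilon_0\le A^{-2}$, we obtain
$$|ET_1(V)|\ge c\lambda A^{-2}.\tag{A.16}$$

*Step 3: fluctuations.* We claim that
$$\|\nabla\Lambda(v)-E\nabla\Lambda(v)\|_2\le\langle v\rangle^2\big[C\lambda+C^\circ\{\delta+\min(m^{-1},n^{-1/8})\}\big].\tag{A.17}$$
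For $m\ge n^{1/8}$, this follows from (A.8), since $\omega\le C^\circ\delta+Cm\lambda\delta$.

For $m<n^{1/8}$ we have $g=1$, and we argue as in Bahadur (1966). Let $\mathbb G(y,v)$ be the centred version of $\delta\sum_ix_iI(e_i(v)\le y)$, and let $E_x$ integrate over an independent copy of $x$. Then
$$\nabla\Lambda_k(v)=\sqrt n\,E_x\{xF(e_{(k)}+\delta x^\top v)\}+\mathbb G(e_{(k)},v)-\mathbb G(\varepsilon_{(k)},0).$$
If $|y-y'|\le2\delta\ell$, the indicators in $\mathbb G(y,v)$ and $\mathbb G(y',0)$ differ with probability $O(\delta\ell)$. Bernstein's inequality on a grid of mesh $1/n$ makes all these differences $O(n^{-1/5})$ w.o.p.

The first term equals $f^\circ(e_{(k)})\Sigma v+O(\lambda|v|+C^\circ\delta|v|^2)$. Since $f\ge0.9f_*$, the function $F^{-1}$ is Hölder of order $1/3$. Hence $\max_k|e_{(k)}-F^{-1}(k/n)|\le n^{-1/8}$ w.o.p., and (A.17) follows.

Apply Lemma A.1(c). By (A.13), (A.15) and (A.17), we may take $\zeta$ of the form of the bracket in (A.17). Since $\theta\ge1/m$ and $\delta=o(\theta)$, we have $\eta=o(\theta)$ and $\zeta^{3/2}\le C\lambda^{3/2}+o(\theta)$. By (A.16),
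$$|\mu_n(f)|\ge c\lambda A^{-2}-C\lambda^{3/2}-o(\theta).$$
As $\lambda\le\epsilon_0$, a small $\epsilon_0$ completes the proof. ∎

**Proof of Theorem 3.1.** Since $K$ is polynomial in $n$, Lemma A.1(a) holds in all blocks at once. With probability tending to one,
$$\sqrt N(\hat\beta^{DC}-\beta_0)=\{\Sigma+o_p(1)\}^{-1}(\sqrt K\mu_n+S_n).\tag{A.18}$$
Here $S_n$ is $K^{-1/2}$ times a sum of $K$ independent copies of $\hat\Sigma\hat vI(|\hat v|\le\ell)-\mu_n$. It has mean zero and bounded variance. It remains to show that
$$|\mu_n|\le C(\delta+\theta).\tag{A.19}$$
If $\theta=1$, use Lemma A.1(a). Otherwise apply Lemma A.1(b) with $\Lambda^\circ=\Lambda^W$.

If $\theta=n^{(1-\alpha)/2}/m$, then (A.8) and $\omega\le M\delta^\alpha$ allow $\zeta=C(\delta+\theta)$. Also $|T(v)|\le\zeta\langle v\rangle^2$ and $\eta\le2\delta+\theta$.

If $\theta=n^{3/2}/m^3$, then $m\ge\sqrt n$ and $\eta\le2\delta$. By (A.9), both $\sup|T|$ and $\zeta^{3/2}$ are $O(\delta+\theta)$. ∎

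**Proof of Theorem 3.2.** By (A.18), it suffices to show that
$$\liminf_n\ \sup_{f\in\mathcal F_\alpha}|\mu_n(f)|/(\delta+\theta)>0.$$
Passing to subsequences, we may assume that $\theta=O(\delta)$ or that $\theta/\delta\to\infty$. The $L^1$ modulus of continuity of $f_*$ is at most $\min(2,32|t|/9)\le4|t|^\alpha$.

If $\theta=O(\delta)$, the assumptions force $m\ge n^{1/2+c_0}$ for some $c_0>0$. Lemma A.3 then applies.

If $\theta/\delta\to\infty$, use Lemma A.4 with $f^\circ=f_*$. Since $m\theta\le\delta^{\alpha-1}$, the $L^1$ modulus of $\Psi'$ is at most $C\epsilon\delta^{\alpha-1}\min(\delta,|t|)\le C\epsilon|t|^\alpha$. So $f\in\mathcal F_\alpha$ for a small fixed $\epsilon$. ∎

**Proof of Theorem 2.1.** Take $\alpha=0$, so that $\theta=\min(1,n^{3/2}/m^3)$.

(i) By (2.2) and (A.19), $\sqrt K\mu_n\to0$. Since $K\to\infty$, we also have $m/\sqrt n\to\infty$. By Lemma A.2, $\nabla\Lambda(v)\to h\Sigma v$ in probability for each $v$, where $h=\int f^2$.

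Tightness of $\hat v$ and (A.12) give $\hat\Sigma\hat vI(|\hat v|\le\ell)-\xi/h\to0$ in probability. By Lemma A.1(a), the convergence also holds in $L^2$. As $\sigma^2\to1/12$, Lyapunov's theorem gives $S_n\xrightarrow{L}\mathcal N(0,\Sigma/(12h^2))$.

The function $f\circ F^{-1}$ is bounded and almost everywhere continuous, so Riemann sums give $R_Q\to1/(12h^2)$. Now (A.18) proves (2.3).

(ii) Under C2, $R_Q\asymp1$. Since $S_n$ is centred with bounded variance, (2.3) and (A.18) would force $\sqrt K\mu_n(f)\to0$. We construct a density $f$ for which this fails.

Because (2.2) fails, $\sqrt K(\delta+\theta)$ is bounded away from zero along a subsequence. If $\theta=O(\delta)$ along a further subsequence, Lemma A.3 shows that $f_*$ works. Otherwise we may assume that $\theta/\delta\to\infty$ and $\sqrt K\theta\to L\in(0,\infty]$.

We use a gliding-hump construction. Let $f^{(0)}=f_*$ and $N_0=1$. Obtain $f^{(j)}$ from Lemma A.4 with $f^\circ=f^{(j-1)}$, $\epsilon=\epsilon_j$ and $n=n_j$, keeping $N_j=n_jK_{n_j}$ increasing. We arrange that, for some $c'>0$,
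$$|f^{(j)}-f_*|\le f_*/20,\qquad\sup|f^{(j)}-f^{(j-1)}|\le2^{-j}N_{j-1}^{-2},\qquad\sqrt{K_{n_j}}\,|\mu_{n_j}(f^{(j)})|\ge c'.$$

If $L=\infty$, choose the $\epsilon_j$ successively so small that the first two requirements hold. After each choice, take $n_j$ so large that the third holds.

If $L<\infty$, then $\theta\to0$ and so $\sqrt n/m\to0$. Keep $\epsilon_j$ equal to one small constant. For large $n_j$, the new perturbation is supported so near zero that it is disjoint from the earlier ones and has arbitrarily small supremum. Again all three requirements hold.

The uniform limit $f$ is a continuous density with $|f-f_*|\le f_*/20$. It is therefore positive on $(0,1)$ and satisfies C2. Finally, $\mu_n$ is the mean of a statistic of $n$ observations that is bounded by $\log n$. Hence
$$|\mu_{n_j}(f)-\mu_{n_j}(f^{(j)})|\le n_j\log n_j\int|f-f^{(j)}|\le\frac{n_j\log n_j}{N_j^2}=o(K_{n_j}^{-1/2}).$$
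Thus $\sqrt K\mu_n(f)$ does not tend to zero. ∎
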